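\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\mS}{\mathbb{S}^{n-1}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ord}{\operatorname{ord}}

\begin{document}

\title{The order of finite convergence of Lasserre's hierarchy\\ for random forms on the unit sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lasserre's hierarchy for minimizing a generic homogeneous polynomial on the unit sphere is known to be exact at some finite order. We determine the tail of this order up to logarithmic factors. Fix $n\ge4$ variables and a degree $d\ge4$, and let the objective be a nondegenerate Gaussian form. The probability that the $k$th relaxation is not exact lies between $ck^{-28}$ and $C(\log k/k)^{28}$, and its expected error lies between $ck^{-32}$ and $C(\log k/k)^{32}$. The constants depend on $n$, $d$ and the distribution, but the exponents do not. As a corollary, the order of finite convergence has a finite $p$th moment exactly when $p<28$.
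\end{abstract}

\section{Introduction}

Let $f$ be a real form of degree $d$ in $n$ variables, and consider
\begin{equation}\label{pop}
f_{\min}:=\min\{f(x): x\in\mS\},\qquad \mS:=\{x\in\mR^n:\|x\|=1\}.
\end{equation}
Denote by $\Sigma_k$ the cone of functions on $\mS$ that are sums of squares of polynomials of degree at most $k$. For $2k\ge d$, the $k$th relaxation in Lasserre's hierarchy \cite{Las01} computes
\[
f_k:=\sup\{\gamma: f-\gamma\in\Sigma_k\}.
\]
The \emph{order of finite convergence} $\ord(f)$ is the least $k$ with $f_k=f_{\min}$, or $\infty$ if there is none.

Building on work of Marshall \cite{Mar} and Scheiderer \cite{Sch}, Nie \cite{Nie} proved finite convergence under the classical optimality conditions. For \eqref{pop}, these reduce to the second order sufficient condition (SOSC) at every global minimizer. Answering a question of Lasserre \cite{Lashom}, Huang \cite{Huang} showed that the SOSC holds at all local minimizers of a generic form. Hence $\ord(f)<\infty$ almost surely. This does not tell how large the order is, and in general no bound in terms of $n$ and $d$ exists \cite{Rez}. On the quantitative side, Fang and Fawzi \cite{FF} proved $f_{\min}-f_k=O(k^{-2})$; see \cite{Opt} for recent work on worst-case rates. An explicit bound on the exact order under the optimality conditions is given in \cite{Quant}. Closest to this paper is the average-case study \cite{Avg}. It shows that the expected error of the hierarchy on the sphere does not decay superpolynomially, and that it is smaller than the worst-case error by a power of $1/k$.

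In this paper, we find the exact exponents. For fixed $n\ge4$ and $d\ge4$ and a nondegenerate Gaussian form $f$, we prove that for $k\ge d$,
\begin{gather}
c\,k^{-28}\le \mathbb P\big(\ord(f)>k\big)\le C\Big(\frac{\log k}{k}\Big)^{28},\label{tail}\\
c\,k^{-32}\le \mathbb E\,(f_{\min}-f_k)\le C\Big(\frac{\log k}{k}\Big)^{32}.\label{mean}
\end{gather}
The mean of $f$ is arbitrary, so this covers every Gaussian perturbation of a fixed form. The constants $c,C>0$ depend on $n$, $d$ and the distribution, and we do not estimate them.

The exponent $28$ has the following origin. Polynomials of degree $k$ resolve the length scale $\rho=1/k$. Suppose that near some point, and in $j$ tangent directions, the Taylor terms of $f$ of degrees $1,2,3$ have sizes $\rho^3,\rho^2,\rho$. Then $f$ looks like a quartic polynomial in $j$ variables at scale $\rho$. Counting coefficients and positions gives this event the exponent
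\begin{equation}\label{count}
\beta_j:=3j+2\binom{j+1}{2}+\binom{j+2}{3}-j,\qquad (\beta_1,\beta_2,\beta_3,\beta_4)=(5,14,28,48).
\end{equation}
By Hilbert's theorem, nonnegative quartic polynomials first fail to be sums of squares for $j=3$.

It should be noted that \eqref{tail} cannot be obtained by merely discarding the forms for which the SOSC nearly fails, since the events with $j=1,2$ are far more likely than $k^{-28}$. One has to prove exactness on almost all of these events. The main difficulty is $j=2$. There $f$ is only approximately a quartic, its leading form can be degenerate, and the higher order terms need not be small compared with $f-f_{\min}$. Proposition \ref{prop:plane} gives the analytic version of Hilbert's theorem that we need, with exceptions of volume $O(\rho^{29})$.

Several ingredients come from earlier work. The induction on the dimension follows Fefferman and Phong \cite{FP}. Approximating smooth squares by polynomial ones was used for convergence rates by Bach and Rudi \cite{BR}. Rescaled forms that are not sums of squares serve as obstructions in \cite{Rez,BBCP}.

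Section \ref{sec:pre} collects preliminaries, Section \ref{sec:loc} treats the local problem, and Section \ref{sec:main} proves the main result.

\section{Preliminaries}\label{sec:pre}

We equip the space $\mR[x]_{=d}$ of forms with the Bombieri inner product, for which $\langle f,(a^Tx)^d\rangle=f(a)$. A \emph{quadric} is a real polynomial of degree at most two. The letters $c,C$ denote positive constants that may change from line to line. We need two classical theorems.

\begin{thm}[\cite{Hil}]\label{hilbert}
Every nonnegative polynomial of degree at most four on $\mR^2$ is a sum of squares of quadrics. There is a quartic polynomial $Q$ on $\mR^3$ with $Q(v)\ge c(1+\|v\|^4)$ that is not a sum of squares.
\end{thm}

The strict positivity can be arranged because the cone of sums of squares is closed.

\begin{thm}[\cite{Gli}]\label{kakutani}
Let $K$ be a nonempty compact convex subset of a locally convex Hausdorff space. If a set-valued map $\Psi$ from $K$ to itself has a closed graph and nonempty convex values, then $v\in\Psi(v)$ for some $v\in K$.
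\end{thm}

Let $B_r$ be the open ball of radius $r$ about $0$ in $\mC^m$. For a holomorphic $h$, put $h^*(u):=\overline{h(\bar u)}$, and call $h$ \emph{real} if $h=h^*$. Note that $hh^*$ is the sum of the squares of the real functions $(h+h^*)/2$ and $(h-h^*)/(2i)$. Inequalities such as $F\ge0$ refer to real points. Let $\cN_m(A)$ be the set of real holomorphic $F\ge0$ on $B_1$ with $\sup_{B_1}|F|\le A$.

We say that $F$ is \emph{$(\rho,M)$-sos} at a real point $a$ if $F=h^Th$ on $a+B_\rho$, where $h$ is a real holomorphic map into $\ell^2$ with $\|h\|^2\le M$ on this complex ball. The set of such $F$ is convex. It is also closed under locally uniform limits: apply Montel's theorem to the positive semidefinite kernels $h(u)^Th(\bar w)$, and expand the limit kernel in a real orthonormal basis of its reproducing kernel space. A sequence $F_\nu$ is \emph{uniformly sos} if, for some fixed $\rho,M$ and all large $\nu$, $F_\nu$ is $(\rho,M)$-sos at $0$.

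\begin{lemma}\label{lem:basic}
Let $F\in\cN_m(A)$.
\begin{itemize}
\item[(i)] If $F(0)\ge\gamma>0$, then $F$ is $(c,A)$-sos at $0$, with $c=c(A,\gamma)$.
\item[(ii)] If $m=1$, then $F$ is $(1,A)$-sos at $0$.
\item[(iii)] Write $u=(y,z)$ with $z\in\mC$, and let $c_0>0$. There are $\gamma,c_1,C>0$, depending only on $m,A,c_0$, with the following property. If $F(0)\le\gamma$ and $\partial_z^2F(0)\ge c_0$, then
\[
F(y,z)=h(y,z)^2+F(y,\varphi(y))\quad\text{on }B_{c_1}.
\]
Here $h,\varphi$ are real holomorphic, $|h|\le C$, and $\varphi(y)$ is the unique zero of $\partial_zF(y,\cdot)$ in a fixed small disc.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), take a square root. For (ii), let $F\not\equiv0$. Real zeros have even order, so the zero divisor has the form $Z+\bar Z$. If $B$ is the Blaschke product of $Z$, then $F/(BB^*)$ is zero-free, positive and bounded by $A$. It is the square of a real $H$, and $F=(BH)(BH)^*$.

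For (iii), nonnegativity gives $\nabla F(0)=O(\sqrt\gamma)$, and $\partial_z^2F$ varies by at most $c_0/4$ on a fixed ball. Rouch\'e's theorem yields $\varphi$. By Taylor's formula, $F(y,z)-F(y,\varphi(y))$ is $(z-\varphi(y))^2$ times a real function with positive real part.
\end{proof}

We shall use two consequences in two variables. Let $F_\nu\ge0$ converge uniformly near $0\in\mC^2$ to $F_\infty$. If $F_\infty$ has order at most two at $0$, then $F_\nu$ is uniformly sos by Lemma \ref{lem:basic}. If $F_\infty(x,0)$ has order four at $x=0$, then Weierstrass preparation on a fixed bidisc gives, for large $\nu$,
\begin{equation}\label{weier}
F_\nu=U(x,y)\,W(x-s(y),y),\qquad W=x^4+a_2(y)x^2+a_3(y)x+a_4(y).
\end{equation}
The functions $U^{\pm1},s,a_j$ are real holomorphic and uniformly bounded, $U>0$, and $W\ge0$ for all real $x$. We call a function of the form $W$ a \emph{reduced quartic}.

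\section{Local sums of squares}\label{sec:loc}

We first work in two variables $u=(x,y)$. The following lemma handles functions close to the square of a nondegenerate quadratic form.

\begin{lemma}\label{lem:square}
There are absolute constants $\eta_0,M>0$ with the following property. Let $\alpha,b,e$ be real holomorphic on $|y|<1$, with $|b|,|e|\le\eta$, and suppose that
\[
W=(x^2+\alpha(y))^2+b(y)x+e(y)\ge0\quad\text{on }\mR\times(-1,1).
\]
Assume one of the following:
\begin{itemize}
\item[(a)] $|\alpha+y^2|\le1/100$ on the disc, and $\delta=1$;
\item[(b)] $|\alpha-y^2|\le1/100$ on the disc, and $\alpha(y_0)\le-\delta^2$ for some real $y_0$ and $\delta>0$.
\end{itemize}
If $0<\eta\le\eta_0\delta^2$, then $W$ is $(1,M)$-sos at $0$.
\end{lemma}

\begin{proof}
Let $K$ be the set of real holomorphic $v\ge0$ on the disc with $\sup|v|\le\sqrt\eta$. It is convex, and compact for locally uniform convergence. For $v\in K$ put
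\[
\alpha_v:=\alpha-v/2,\qquad E_v:=bx+e+v^2/4,
\]
so that
\begin{equation}\label{frozen}
W=(x^2+\alpha_v)^2+v(x^2+\alpha_v)+E_v.
\end{equation}
Let $\Psi(v)$ be the set of $v'\in K$ such that $v'(x^2+\alpha_v)+E_v$ is $(1,1)$-sos at $0$. The map $\Psi$ has convex values and a closed graph. By \eqref{frozen} and Theorem \ref{kakutani}, it suffices to show that $\Psi(v)\ne\emptyset$.

For small $\eta_0$, Rouch\'e's theorem and the maximum principle give
\[
\alpha_v=\mp(y-y_1)(y-y_2)\,\omega(y)^2,\qquad |y_i|<1/8,\quad 1/2\le|\omega|\le2,
\]
with $\omega$ real, and with the minus sign in case (a). The $v$ with $y_1\ne y_2$ are dense in $K$, so by compactness we may assume $y_1\neq y_2$. Then
\[
\Omega:=\{(x,y): x^2+\alpha_v(y)=0,\ |y|<1\}
\]
is an annulus. Its fundamental group is generated by the circle $\Gamma$ lying over the segment $[y_1,y_2]$. Let $\iota$ denote complex conjugation on $\Omega$. By \eqref{frozen}, $E_v=W$ on $\Omega$. Thus $E_v\ge0$ at the real points of $\Omega$, and $|E_v|\le4\eta$ on $\Omega$.

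We claim the Fej\'er--Riesz type factorization
\begin{equation}\label{riesz}
E_v=hh^*\ \text{ on }\Omega,\qquad h\text{ holomorphic},\quad |h|^2\le C\eta/\delta.
\end{equation}
Assume $E_v\not\equiv0$. Its zero divisor has the form $Z+\iota Z$. The Riesz decomposition reads $\log|E_v|=H-G_Z-G_{\iota Z}$. Here $G_Z\ge0$ is the Green potential of $Z$, and $H\le\log(4\eta)$ is harmonic and $\iota$-invariant. Hence $H/2-G_Z=\log|h|$ for a multivalued holomorphic $h$, which is multiplied by a unimodular constant $\chi$ along $\Gamma$. We have $|h|^2\le4\eta$ and $|hh^*|=|E_v|$. Near a real point, positivity then forces $hh^*=E_v$.

In case (a), $\iota$ acts on $\Gamma$ as a reflection, whether $y_1,y_2$ are real or conjugate. So there is a path $\pi$ between real points $p_1,p_2$ with $E_v(p_i)>0$, such that $\pi$ followed by the reverse of $\iota\pi$ is homotopic to $\Gamma$. Continuing the identity $hh^*=E_v$ along $\pi$ gives $\chi^{\pm1}|h(p_2)|^2=E_v(p_2)>0$. Thus $\chi=1$.

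In case (b), $\alpha_v(y_0)\le-\delta^2$, so $y_1,y_2$ are real and $|y_1-y_2|\ge\delta$. The function
\[
\zeta:=\frac{2x/\omega+i(2y-y_1-y_2)}{y_2-y_1}
\]
satisfies $\zeta\zeta^*=1$ and $|\zeta|^{\pm1}\le C/\delta$ on $\Omega$, and it winds once along $\Gamma$. Multiplying $h$ by $\zeta^\theta$, for a suitable real $|\theta|\le1/2$, makes it single-valued. This proves \eqref{riesz}.

Write $h=h_0(y)+h_1(y)x$ on $\Omega$. Since $|x|\ge1/2$ on $\Omega$ near $|y|=1$, the maximum principle gives $|h_0|^2,|h_1|^2\le C\eta/\delta$. As polynomials in $x$,
\[
(h_0+h_1x)(h_0^*+h_1^*x)=h_1h_1^*\,(x^2+\alpha_v)+E_v.
\]
For small $\eta_0$ we have $C\eta/\delta\le\sqrt\eta$, and $h_1h_1^*\in\Psi(v)$.
\end{proof}

Next we treat functions that are not close to a square. Polynomials carry the $\ell^1$ norm of their coefficients. For a quartic $Q$, let $t(Q)$ be its distance to the set of squares of quadrics. A pair $r=(r_1,r_2)$ of quadrics is \emph{regular} if their quadratic parts have no common zero in $\mC^2\setminus\{0\}$.

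\begin{lemma}\label{lem:pair}
Let $\mathcal Q$ be a compact set of nonnegative quartics on $\mR^2$ with positive definite leading forms. There are $c>0$ and a compact set $\cR$ of regular pairs such that every $Q\in\mathcal Q$ satisfies $Q\ge c\,t(Q)\|r(u)\|^2$ on $\mR^2$ for some $r\in\cR$.
\end{lemma}

\begin{proof}
It suffices to show that every sequence in $\mathcal Q$ has a subsequence along which the inequality holds with a fixed $c$, and with $r$ tending to a regular pair. We omit the index of the sequence, and also view quadrics as ternary quadratic forms.

By Theorem \ref{hilbert}, $Q=\sum_{i=1}^6\lambda_iq_i^2$ with orthonormal quadrics $q_i$ and $\lambda_1\ge\dots\ge\lambda_6\ge0$. Then $t(Q)\le C\lambda_2$. We may assume that all these data converge.

If $\lambda_2\to0$, the limit of $q_1$ has a definite quadratic part. It is therefore irreducible over $\mR$, and coprime to the limit of $q_2$. Otherwise, the limits of the $q_i$ with positive limiting weight span a space of dimension at least two. They have no common linear factor, because the limit of $Q$ has no real zero at infinity. So two of their linear combinations are coprime. In both cases
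\[
Q\ge c\,t(Q)(p_1^2+p_2^2),
\]
where $p_1,p_2$ tend to coprime ternary quadratic forms.

Let $S_j$ be the space of real ternary forms of degree $j$, and let $I=(p_1,p_2)$. Fix a real linear form $\ell$ that vanishes at no common complex zero of the limit pair. For the limit and all nearby pairs, $S/I$ has Hilbert function $1,3,4,4,\dots$, and $\ell$ is not a zero divisor. Hence the rule $pq\equiv\ell^2(p\circ q)\bmod I_4$ makes $S_2/I_2$ a four-dimensional algebra, which depends continuously on the pair. It is the coordinate ring of the scheme $p_1=p_2=0$.

The limit algebra has an idempotent $\mathbf e$ that equals $1$ at the points at infinity and $0$ at the finite points. Since $2\mathbf e-1$ is invertible, the implicit function theorem extends $\mathbf e$ to idempotents of the nearby algebras. This gives convergent quadrics $p_3$ with
\[
p_3(\ell^2-p_3)=g_1p_1+g_2p_2.
\]
The $g_i$ can be chosen bounded, because $(g_1,g_2)\mapsto g_1p_1+g_2p_2$ has constant rank.

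The factor $\ell^2-p_3$ stays away from zero near the finite common zeros of the limit pair. Therefore $|p_3|\le C(|p_1|+|p_2|)$ on any fixed real ball. Outside a large ball, $Q\ge c\|u\|^4$. Consequently $Q\ge c\,t(Q)(p_1^2+p_2^2+p_3^2)$ on $\mR^2$. The limits of $p_1,p_2,p_3$ have no common zero at infinity, so two fixed linear combinations of them form a regular pair.
\end{proof}

\begin{lemma}\label{lem:definite}
Let $W_\nu\ge0$ be reduced quartics that converge, uniformly on every fixed ball, to a positive definite quartic form. Suppose $0<\eps_\nu\to0$, and that on every fixed ball $W_\nu$ differs by $O(\eps_\nu)$ from a polynomial of degree four. Then, along a subsequence, one of the following holds.
\begin{itemize}
\item[(i)] $W_\nu$ is uniformly sos.
\item[(ii)] There are real $y_\nu\to0$ and quadrics $\tilde a_\nu(y)$ such that, for real $|y-y_\nu|\le\sqrt{\eps_\nu}$, the coefficients of $W_\nu$ satisfy
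\[
\tilde a_\nu=O(\eps_\nu),\quad a_2-\tilde a_\nu=O(\eps_\nu^2),\quad a_3=O(\eps_\nu^{5/2}),\quad a_4-a_2^2/4=O(\eps_\nu^3).
\]
\end{itemize}
\end{lemma}

\begin{proof}
We drop the index. Let $u_0$ minimize $W$ on the closed real unit ball, so $u_0\to0$. Let $T_j$ be the Taylor term of degree $j$ of $W$ at $u_0$, and put
\[
\delta:=\max\Big\{\sqrt\eps,\ \max_{0\le j\le3}\|T_j\|^{1/(4-j)}\Big\}\to0,\qquad F(u):=\delta^{-4}W(u_0+\delta u).
\]
The Taylor polynomial $Q$ of degree four of $F$ is bounded, and we may assume $Q\to Q_\infty$. For $j\ge5$, the term of degree $j$ of $F$ has norm at most $C^j\eps\delta^{j-4}$. In particular,
\begin{equation}\label{far}
F(u)\ge c\|u\|^4\quad\text{for } C\le\|u\|\le c/\delta.
\end{equation}
Apply Lemma \ref{lem:pair} to the nonnegative quartics in a large closed ball whose leading forms lie in a small closed neighbourhood of that of $Q_\infty$. Add the pair $(x^2,y^2)$ to the resulting set $\cR$.

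\emph{Division.} Let $r\in\cR$. The quadratic parts of $r_1,r_2$ generate all cubic forms, so their pairwise products generate all quintic forms. By induction, a monomial of degree $j\ge5$ is a polynomial of degree at most four plus $r^TEr$. Here $E$ is a symmetric polynomial matrix of degree at most $j-4$, and all norms are at most $C^j$. Summing over the monomials of $F$ gives
\begin{equation}\label{division}
F=Q_r+r^TE_r\,r,\qquad \|Q_r-Q\|\le C\eps,\qquad \sup_{B_{c/\delta}}\|E_r\|\le\kappa/4.
\end{equation}
Here $Q_r$ is a quartic, $E_r$ is real, holomorphic and symmetric, and $\kappa$ is a fixed multiple of $\eps$. Below, inequalities involving $F$ are meant on the real points of $B_{c/\delta}$.

\emph{A sufficient condition for (i).} Suppose that
\begin{equation}\label{dominate}
F\ge\kappa\|r\|^2\quad\text{for some } r\in\cR.
\end{equation}
Then $Q_r-\frac\kappa2\|r\|^2$ is nonnegative on this ball. It is also positive outside a fixed ball, so it is a sum of squares of quadrics by Theorem \ref{hilbert}. The matrix $\frac\kappa2I+E_r$ has a bounded, real, holomorphic and symmetric square root. For a bounded quadric $p$, the function $\delta^2p((u-u_0)/\delta)$ is bounded on $B_1$. Hence \eqref{division} gives (i).

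\emph{The case $t(Q)/\eps\to\infty$.} Write $t=t(Q)$. We show that for $s=t/2,t/4,\dots$, there is an $r\in\cR$ with $F+s\ge\kappa\|r\|^2$. For $s=t/2$ this follows from \eqref{far}, with $r=(x^2,y^2)$. If it holds for $s$, then by \eqref{division},
\[
\tfrac34(F+s)\le Q_r+s\le\tfrac54(F+s).
\]
So $Q_r+s$ is nonnegative on $\mR^2$, and $t(Q_r+s)\ge t/2-C\eps\ge t/3$. Lemma \ref{lem:pair} gives $r'\in\cR$ with $F+s\ge ct\|r'\|^2\ge2\kappa\|r'\|^2$. Since $F+s/2\ge(F+s)/2$, the statement holds for $s/2$. Letting $s\to0$ and using the compactness of $\cR$, we get \eqref{dominate}.

\emph{The case $t(Q)=O(\eps)$.} Now $F=q^2+O(\eps)$ on fixed balls, for a bounded quadric $q$. Since $F$ is monic in $x$, we may take $q=x^2+q_1(y)x+q_0(y)$. After translating $x$ to remove the cubic term, the coefficients of $q^2$ become
\[
\hat a:=2q_0-q_1^2/2,\qquad 0,\qquad \hat a^2/4.
\]
The corresponding coefficients of $F$ differ from these by $O(\eps)$. They are $\delta^{-j}a_j(y_0+\delta y)$ for $j=2,3,4$, where $u_0=(x_0,y_0)$. If $\delta=O(\sqrt\eps)$, this is (ii).

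Otherwise we may assume $\eps=o(\delta^2)$. Then $Q_\infty$ is not homogeneous. It attains its minimum at $0$, so it is not a translate of a form either. Thus
\[
Q_\infty=\big((x-x_1)^2+\lambda(y-y_1)^2+\tau\big)^2,\qquad \lambda>0,\quad \tau\ne0.
\]
If $\tau>0$, then $F\ge c(1+\|u\|^4)$, and \eqref{dominate} holds. If $\tau<0$, then $a_2(y_0+\delta y_1)\le-c\delta^2$. Moreover, $W$ itself is within $O(\eps)$ of the square of a bounded quadric on fixed balls. As above, $a_3$ and $a_4-a_2^2/4$ are then $O(\eps)$ on fixed discs. After a fixed rescaling of $y$, Lemma \ref{lem:square}(b) gives (i).
\end{proof}

We shall stretch the variable $x$ by an unbounded factor. To undo this, we need squares that are polynomials in $x$. The next lemma is in the spirit of Cassels' theorem \cite{Cas}, and its proof is a Birkhoff factorization.

\begin{lemma}\label{lem:poly}
Let the reduced quartics $W_\nu$ be uniformly sos and converge near $0$ to $W_\infty$, where $W_\infty(x,0)=x^4$. Then for large $\nu$,
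\begin{equation}\label{polyform}
W_\nu=p^Tp,\qquad p=p_0(y)+p_1(y)x+p_2(y)x^2,
\end{equation}
where the $p_j$ are real holomorphic maps into $\ell^2$, uniformly bounded on a fixed disc.
\end{lemma}

\begin{proof}
Write $W=h^Th$ and $h(x,0)=\sum h_jx^j$. Comparing coefficients shows that $h_0,h_1\to0$ and $\|h_2\|\to1$. Put $e=h_2/\|h_2\|$. Fix a small $r>0$, and then take $|y|$ small and $\nu$ large. The branch $\sqrt W=x^2(1+O(x^{-2}))$ is holomorphic on $|x|>r/2$. The vector $w=h/\sqrt W$ satisfies $w^Tw=1$, and is as close to $e$ as we wish on $r/2<|x|<2r$.

Let $S_v=I-2vv^T/(v^Tv)$ and $R=S_{e+w}S_e$. Then $R^TR=I$ and $Re=w$. Also $R-I$ is small in the algebra of absolutely convergent, operator-valued Laurent series on $|x|=r$. Let $\Pi$ be the projection onto negative powers of $x$. A Neumann series solves $X=I-\Pi((R-I)X)$. The solution is close to $I$, and its Laurent coefficients are real holomorphic in $y$.

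The series $Y=RX$ has no negative powers, while $X-I$ has only negative powers. From $Y^TY=X^TX$ we get $X^TX=I$, hence $XX^T=I$. Now
\[
p:=Y^Th=\sqrt W\,X^Te
\]
has no negative powers and no powers above two. It is bounded on $|x|=r$, and $p^Tp=W$.
\end{proof}

The following is the key local result.

\begin{prop}\label{prop:plane}
For every $A$ there is a $C$ such that, for all $F\in\cN_2(A)$ and $0<\rho\le1$, one of the following holds.
\begin{itemize}
\item[(i)] $F$ is $(\rho/C,C)$-sos at $0$.
\item[(ii)] There are $\eps\in[\rho,1]$, a quadric $q$, and a real rectangle in $B_1$ with sides $\rho^{3/2}/C$ and $\rho\sqrt\eps/C$, on which
\[
q^2\le C\rho^6,\qquad |F-q^2|\le C\eps\rho^6.
\]
\end{itemize}
\end{prop}

\begin{proof}
It suffices to show that every sequence $(F,\rho)$ has a subsequence along which (i) or (ii) holds with a fixed $C$. We pass to subsequences freely. We may assume that $F\not\equiv0$ and $\rho\to0$, since otherwise (ii) holds with $\eps=1$ and $q=0$.

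\emph{Step 1: reduction to a quartic in $x$.} Let $F^{(j)}$ be the homogeneous parts of $F$, and put
\[
N(r):=\max_j\ r^j\sup_{B_1}|F^{(j)}|,\qquad 0<r\le1/2.
\]
As a function of $\log r$, $\log N$ is convex and piecewise linear with integer slopes. Let $R\in[0,1/2]$ be the largest radius up to which the slope is at most $4$. The interval of slope $5$ has a bounded ratio of endpoints. Otherwise, rescaling at its geometric midpoint would give a nonzero nonnegative quintic form in the limit. Hence $N(r)\le Cr^6$ for $r\ge R$.

If $R=O(\rho)$, then $|F|\le C\rho^6$ on $B_{\rho/2}$, and (ii) holds with $\eps=1$, $q=0$. So assume $\rho_1:=\rho/R\to0$. The functions $\hat F(u):=F(Ru)/N(R)$ converge to a nonnegative function of order $0$, $2$ or $4$ at the origin. In the first two cases $\hat F$ is uniformly sos, and (i) holds. In the last case, after a rotation, $\hat F$ has the form \eqref{weier}.

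Since $N(R)\le CR^6$ and $R\rho_1^{3/2}\ge\rho^{3/2}$, each alternative for $(\hat F,\rho_1)$ implies the same alternative for $(F,\rho)$. Put $w:=\rho_1^{3/2}$.

\emph{Step 2: rescaling $x$.} If $W=x^4$, then (i) holds. Otherwise write $a_j=\sum_ia_{ji}y^i$ and put
\[
\mu(r):=\max_{j,i}\,|a_{ji}r^i|^{1/j},\qquad 0<r\le r_0,
\]
where $r_0\le1$ is half the radius of the disc of definition. Let $R'\in[0,r_0]$ be the largest radius up to which $\log\mu$ has slope at most $1$ in $\log r$. The only possible slopes strictly between $1$ and $3/2$ are $5/4$ and $4/3$. They occur on intervals with a bounded ratio of endpoints, because $x^4\pm y^5$ and $x^4\pm xy^4$ take negative values. Hence
\begin{equation}\label{mu}
\mu(r)\le Cr^{3/2}\quad\text{for } r\ge R'.
\end{equation}

If $R'=O(\rho_1)$, then $W=O(w^4)$ for $|y|\le\rho_1/2$ and $x=O(w)$. On this range $s(y)$ differs from its tangent line by $O(\rho_1^2)$. So (ii) holds with $\eps=1$, $q=0$.

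Assume now that $\eps:=\rho_1/R'\to0$. With $\mu:=\mu(\rho_1)$, put
\[
\hat W(x,y):=\mu^{-4}W(\mu x,\rho_1y).
\]
The largest of the coefficients of $x^{4-j}y^i$, $j\ge2$, has modulus one. Since $\mu(R')\le\mu/\eps$, those with $i>j$ are at most $\eps^{i-j}$. So on fixed balls $\hat W$ is within $O(\eps)$ of a polynomial of degree four. It converges to a nonnegative reduced quartic $W_\infty\neq x^4$ of total degree four.

If $\hat W$ has a representation \eqref{polyform}, then (i) holds. Indeed, $W$ is then the square of the vector
\[
\mu^2p_0(y/\rho_1)+\mu p_1(y/\rho_1)x+p_2(y/\rho_1)x^2,
\]
which is bounded for $|y|<c\rho_1$ and bounded $x$.

\emph{Step 3: the possible limits.} Suppose first that $W_\infty(x,0)\ne x^4$. This polynomial has no fourfold root, since its roots sum to zero. So it is a product of pairwise coprime factors: squares $(x-x_i)^2$ with $x_i$ real, and a conjugate pair $P,P^*$. The factorization lifts holomorphically to $\hat W$ for small $y$. Each lifted real factor is $(x-s_i(y))^2+e_i(y)$ with $e_i\ge0$. Lemma \ref{lem:basic}(ii) now gives \eqref{polyform}.

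Suppose next that $W_\infty(x,0)=x^4$. By Lemma \ref{lem:poly}, (i) holds whenever $\hat W$ is uniformly sos. This is so if $W_\infty$ has order two at $0$. Otherwise $W_\infty$ is a quartic form, and it is not the fourth power of a linear form.

If this form has a nontrivial real zero, it equals $X^2(Y^2+\gamma X^2)$ in suitable linear coordinates. The substitution $(X,Y)\to(\tau X,Y/\tau)$ makes $\gamma\ge0$ as small as we like. So after a fixed linear change of variables, $\hat W$ is as close as we like to $(x^2-y^2)^2$ on $B_4$. Weierstrass preparation and Lemma \ref{lem:square}(a) show that $\hat W$ is uniformly sos.

Finally, let $W_\infty$ be positive definite. By Lemma \ref{lem:definite}, we only have to consider alternative (ii) of that lemma. The maximum defining $\mu(\rho_1)$ is now attained with $i=j$, so the slope equals $1$ on $[\rho_1,R']$. By \eqref{mu},
\[
\mu\sqrt\eps=\eps^{3/2}\mu(R')\le Cw.
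\]
Undoing the scaling, we obtain a quadric $\tilde a(y)$ such that $\tilde a=O(w^2)$ and
\[
W=(x^2+\tilde a(y)/2)^2+O(\eps w^4)
\]
for $x=O(w)$ and $y$ in an interval of length $\rho_1\sqrt\eps$. On this interval, $s$ differs from an affine function $s_1$ by $O(\eps\rho_1^2)=O(\eps w)$. On the parallelogram $|x-s_1(y)|\le w$ over the interval, $U$ varies by $O(\rho_1)=O(\eps)$. Therefore $\hat F=q^2+O(\eps w^4)$ there, for a quadric $q=O(w^2)$. As $s_1$ has bounded slope and $\eps\ge\rho_1$, the parallelogram contains a rectangle as in (ii).
\end{proof}

We now pass to more variables and measure the exceptions. Let $\mathcal P_m$ be the space of real polynomials of degree at most four in $m$ variables, with no constant term.

\begin{prop}\label{prop:volume}
For $m\ge2$ and $A>0$, there is a $C$ such that the following hold for all $0<\rho\le1$.
\begin{itemize}
\item[(i)] If $F\in\cN_m(A)$, then $F+\rho^4$ is $(\rho/C,C)$-sos at every real point of $B_{1/2}$.
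\item[(ii)] Let $G$ be real holomorphic on $B_1$. Call $P\in\mathcal P_m$ bad if, for some $b\in\mR$, the function $F=G+P+b$ lies in $\cN_m(A)$ and fails to be $(\rho/C,C)$-sos at some real point of $B_{1/2}$. The bad set has volume at most $C\rho^{\alpha_m}$, where $\alpha_2=29$ and $\alpha_m=28$ for $m\ge3$.
\end{itemize}
\end{prop}

\begin{proof}
The bad set is $\sigma$-compact, because the sos property is closed. It has bounded diameter by Cauchy's estimates. Multiplying $F$ by a constant, we may assume that $A$ is small. We may also assume that $\rho$ is small.

\emph{Part (ii) for $m=2$.} Apply Proposition \ref{prop:plane} to $F(a+u/2)$, where $a$ is the point of failure. Up to constants, $\eps$ may be taken dyadic. Put $w=\rho^{3/2}$ and $l=\rho\sqrt\eps$. The rectangle contains a member of a fixed family of rectangles with sides $cw$ and $cl$. This family has $O(l/w)$ directions and $O(1/(wl))$ positions for each direction, so it has $O(\rho^{-3})$ members.

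Quadrics form a space of dimension six. So on a given rectangle, $q$ may be taken from a list of $O(\eps^{-6})$ quadrics. If $P,P'$ give the same rectangle and the same $q$, then $P-P'$ has oscillation $O(\eps\rho^6)$ on the rectangle. In coordinates adapted to the rectangle, its coefficient of $x^iy^j$ is then $O(\eps\rho^6w^{-i}l^{-j})$ for $1\le i+j\le4$. Euclidean motions preserve volume on polynomials modulo constants. Thus the volume belonging to $\eps$ is at most
\[
C\rho^{-3}\,\eps^{-6}\,(\eps\rho^6)^{14}\,(wl)^{-20}=C\rho^{31}\eps^{-2}.
\]
The sum over dyadic $\eps\in[\rho,1]$ is $O(\rho^{29})$.

\emph{Reduction of the dimension.} Let $F\in\cN_m(A)$, and let $a\in B_{1/2}$ be real. Let $r$ be the least of $\rho,2\rho,4\rho,\dots$ with
\[
F(a)\le r^4,\qquad\|\nabla^2F(a)\|\le r^2.
\]
Then $r\le1/8$. By nonnegativity, the odd part of $F(a+u)$ is bounded by its even part. Hence the first and third derivatives at $a$ are $O(r^3)$ and $O(r)$. Choose a point $a'$ with $\|a-a'\|\le\kappa r$ from a grid with $O(r^{-m})$ points, where $\kappa$ is a small constant. Then
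\[
\tilde F(u):=r^{-4}F(a'+ru)\in\cN_m(A')
\]
for a constant $A'$ independent of $\kappa$. The point $a$ corresponds to a point $\tilde a$ of norm at most $\kappa$.

Take $\gamma,c_1$ from Lemma \ref{lem:basic}(iii), for $A'$ and $c_0=1/(16m)$. Fix a small $\gamma'<\gamma/2$, and then take $\kappa<c_1/4$ small. There are three cases.
\begin{itemize}
\item[(1)] $r=\rho$.
\item[(2)] $\tilde F(\tilde a)\ge\gamma'$. Then $F$ is $(cr,C)$-sos at $a$, by Lemma \ref{lem:basic}(i).
\item[(3)] $r>\rho$ and $\tilde F(\tilde a)<\gamma'$. Then $\|\nabla^2\tilde F(\tilde a)\|>1/4$, while nonnegativity gives $\nabla^2\tilde F(\tilde a)\succeq-C\sqrt{\gamma'}I$. So some diagonal entry is at least $1/(8m)$. Lemma \ref{lem:basic}(iii) applies to the corresponding coordinate $z$, and gives $\tilde F=h^2+g(y)$ with $g(c_1\,\cdot)\in\cN_{m-1}(A')$.
\end{itemize}

Part (i) follows by induction, starting from Lemma \ref{lem:basic}(ii). In case (1), take the square root of $\tilde F+1$. In case (3), apply the induction hypothesis to $g(c_1\,\cdot)+(\rho/r)^4$.

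\emph{Part (ii) for $m\ge3$.} Let $a$ be the point of failure, so that case (2) does not occur when $C$ is large. Fix $r$ and $a'$. The Taylor terms of $\tilde F$ of degrees $1$ to $4$ form a bounded polynomial $\tilde P$, and the higher terms depend only on $G$. The map $\tilde P\mapsto P$ is affine with determinant $r^{\beta_m+m}$, where $\beta_m$ is given by \eqref{count}. Summing over $a'$, case (1) contributes $O(\rho^{\beta_m})$.

In case (3), write $\tilde P=P'(y)+P''(y,z)$ with $P''$ divisible by $z$. For fixed $P''$, the function $\partial_z\tilde F$ is fixed, and so is $\varphi$. Hence $g$ is a fixed function plus $P'$ plus a constant. For large $C$, failure of $F$ at $a$ forces $P'(c_1\,\cdot)$ to be bad in dimension $m-1$, with parameter $\rho/r$. By induction and Fubini's theorem, these $\tilde P$ have volume $O((\rho/r)^{\alpha_{m-1}})$. The bad volume is therefore at most
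\[
C\sum_{r=2^j\rho\le1}r^{\beta_m}(\rho/r)^{\alpha_{m-1}}.
\]
For $m=3$ the two exponents are $28$ and $29$. For $m\ge4$ they are $\beta_m\ge48$ and $28$. In both cases the sum is $O(\rho^{28})$.
\end{proof}

\section{Main result}\label{sec:main}

In this section $n\ge4$ and $d\ge4$ are fixed, $m=n-1$, and $\|\cdot\|_\infty$ is the maximum on $\mS$. A function $g$ is \emph{$(\rho,M)$-sos on the sphere} if every $a\in\mS$ admits a real holomorphic map $h$ from $a+B_\rho\subset\mC^n$ to $\ell^2$, with $\|h\|^2\le M$, such that $\|h\|^2=g$ on $\mS\cap(a+B_\rho)$. The next lemma turns such local certificates into polynomial ones.

\begin{lemma}\label{lem:global}
For every $M$ there is a $C$ such that the following hold for all small $\rho$, all $k\ge C\rho^{-1}\log(1/\rho)$ and all $g\in\mR[x]_{=d}$.
\begin{itemize}
\item[(i)] If $g-\gamma$ is $(\rho,M)$-sos on the sphere, then $g_k\ge\gamma-\rho^4$.
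\item[(ii)] If $g-g_{\min}$ is $(\rho,M)$-sos on the sphere and $a$ is a minimizer of $g$, then $f:=g-\rho^{28}(a^Tx)^d$ has $\ord(f)\le k$.
\end{itemize}
\end{lemma}

\begin{proof}
In part (ii), put $\gamma=g_{\min}$.

\emph{Approximation.} Let $N=\lceil8\pi/\rho\rceil$ and let $L\geq1$ be an integer. If $\theta$ is the angle between $x,b\in\mS$, then
\[
D(x,b):=\frac{\sin((N+1/2)\theta)}{(2N+1)\sin(\theta/2)}
\]
is a polynomial of degree $N$ in $b^Tx$. It satisfies $|D|\le\rho/(16\theta)$ and $D\ge1-N^2\theta^2/2$. So $J:=\int_{\mS}D^{2L}\,db$, which does not depend on $x$, is at least $c(NL)^{-m}$.

For each $b$, let $b'$ be a nearest point in a finite $\rho/8$-net of the sphere. Let $T_b$ be the Taylor polynomial of degree $L$ of the map $h$ belonging to $b'$. By Cauchy's estimates,
\begin{align*}
\big|\|T_b(x)\|^2-(g(x)-\gamma)\big|&\le CM4^{-L}&&\text{if }\theta\le\rho/8,\\
\|T_b(x)\|&\le\sqrt M(L+1)(8\theta/\rho)^L&&\text{if }\theta>\rho/8.
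\end{align*}
Hence $\sigma(x):=J^{-1}\int D(x,b)^{2L}\|T_b(x)\|^2\,db$ lies in $\Sigma_K$, with $K=(N+1)L$, and
\[
\|g-\gamma-\sigma\|_\infty\le CM(L+1)^2(NL)^m4^{-L}.
\]
Take $L$ to be a large multiple of $\log(1/\rho)$. Then the right side is at most $\rho^{2m+82}$, and $d\le K\le\rho^{-2}$.

\emph{Small polynomials.} Let $V$ be the space of polynomials of degree at most $2K$ on $\mS$, with the normalized $L^2$ inner product. By rotation invariance, the squares of any orthonormal basis of $V$ sum to $\dim V$. So if $e\in V$ and $\tau>\sqrt{\dim V}\,\|e\|_\infty$, then $\tau^2-e^2\in\Sigma_{2K}$, and
\begin{equation}\label{small}
\tau\pm e=\frac{(\tau\pm e)^2+(\tau^2-e^2)}{2\tau}\in\Sigma_{2K}.
\end{equation}
Since $\dim V\le CK^m$, taking $e=g-\gamma-\sigma$ proves (i).

\emph{Exactness.} Choose orthonormal coordinates $x=(u,t)$ with $t=a^Tx$. For odd $d$, put $Z=\{a\}$ and $\ell=x-a$. For even $d$, put $Z=\{\pm a\}$ and $\ell=u$. On the sphere,
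\[
1-t^d=\tfrac12\|x-a\|^2(1+t+\dots+t^{d-1}),\qquad 1-t^d=\|u\|^2(1+t^2+\dots+t^{d-2})
\]
in the two cases, and the last factors are at least $1/2$ on $\mR$. Thus $1-t^d-\|\ell\|^2/4\in\Sigma_K$.

Write $\sigma=\|p\|^2$ for a polynomial vector $p$, so that $\|p\|\le\rho^{m+41}$ on $Z$. Subtract from $p$ its constant or affine interpolant in $t$ on $Z$. This gives $\sigma'\in\Sigma_K$ vanishing on $Z$. The polynomial $E:=g-g_{\min}-\sigma'$ has $\|E\|_\infty\le C\rho^{m+41}$, and it vanishes on $Z$ together with its tangential gradient. We claim that, on the sphere,
\begin{equation}\label{ideal}
E=\sum_{i,j}\ell_i\ell_je_{ij},\qquad e_{ij}\in V,\quad\|e_{ij}\|_\infty\le CK^6\|E\|_\infty.
\end{equation}

To see this, replace $E$ by its harmonic extension. By Markov's inequality for the ball, its derivatives of order at most three are bounded there by $CK^6\|E\|_\infty$. For odd $d$, use Taylor's formula at $a$ with integral remainder. The linear term is a multiple of $a^T(x-a)=-\|\ell\|^2/2$. For even $d$, use Taylor's formula in $u$. The polynomials $E(0,t)$ and $\partial_{u_i}E(0,t)$ vanish at $t=\pm1$. They are therefore divisible by $1-t^2=\|u\|^2$, with quotients bounded by their second derivatives. This proves \eqref{ideal}.

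Now \eqref{small} applies to every $e_{ij}$ with $\tau=C\rho^{29}$, and
\[
4\ell_i\ell_je_{ij}+2\tau(\ell_i^2+\ell_j^2)=(\tau+e_{ij})(\ell_i+\ell_j)^2+(\tau-e_{ij})(\ell_i-\ell_j)^2.
\]
So $E+n\tau\|\ell\|^2\in\Sigma_{2K+1}$. For small $\rho$, it follows that
\[
f-f_{\min}=\sigma'+E+\rho^{28}(1-t^d)\in\Sigma_{2K+1}.\qedhere
\]
\end{proof}

The lower bounds come from the following proposition.

\begin{prop}\label{prop:lower}
There is a $c>0$ such that, for all $k\ge d$, the forms $f$ with $\|f\|\le1$ and $f_{\min}-f_k\ge ck^{-4}$ have volume at least $ck^{-28}$.
\end{prop}

\begin{proof}
The error is nonincreasing in $k$ and positively homogeneous in $f$. So we may take $k$ large and work in any fixed bounded set of forms. Let $Q=Q_0+\dots+Q_4$ be the quartic on $\mR^3$ from Theorem \ref{hilbert}, split into homogeneous parts. Scale it so that $Q_4\le1/4$ on the unit ball.

\emph{A degenerate form.} Write $x=(y,z,t)\in\mR^3\times\mR^{n-4}\times\mR$, and define on $\mS$
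\[
f^0:=\begin{cases}-1+\|z\|^2+Q_4(y),&d\text{ even},\\[2pt]
-\frac18(15t-10t^3+3t^5)+t\big(\frac14\|z\|^2+Q_4(y)\big),&d\text{ odd}.\end{cases}
\]
Every term has degree at most $d$ and the parity of $d$, so $f^0$ is the restriction of a form of degree $d$. The polynomial $\frac18(15t-10t^3+3t^5)$ is odd and increasing, and equals $1+O((1-t)^3)$ near $t=1$. Hence the pole $t=1$ is the only minimizer of $f^0$, up to sign if $d$ is even.

Use $(y,z)$ as coordinates near the pole. The Hessian of $f^0$ in $z$ is positive definite. For $f$ near $f^0$, local minimization over $z$ gives a point $x_f(y)\in\mS$ and a value $g_f(y)=f(x_f(y))$. Both are analytic in $(f,y)$, and $g_{f^0}=-1+Q_4+O(\|y\|^6)$.

Consider the map that sends $(f,y_0)$ to the Taylor terms of $g_f$ at $y_0$ of degrees $1,2,3$. It vanishes at $(f^0,0)$. Its derivative in $f$ is onto there, since the derivative of $g_f$ in the direction of a form is the restriction of that form to $z=0$.

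\emph{The events.} Fix a small $\eta>0$, on which the implied constants below do not depend. Choose a neighbourhood $\mathcal U$ of $f^0$ and a ball $Y\subset\{\|y\|<\eta/2\}$ about $0$, so small that for $f\in\mathcal U$ and $y_0\in Y$:
\begin{itemize}
\item $f_{\min}=\min_{\|y\|\le\eta/2}g_f(y)$;
\item the quartic Taylor term of $g_f$ at $y_0$ is within $\eta$ of $Q_4$.
\end{itemize}
Put $\delta=\eta/k$. Let $\mathcal E(y_0)$ be the set of $f\in\mathcal U$ for which the Taylor term of degree $j$ of $g_f$ at $y_0$ is within $\eta\delta^{4-j}$ of $\delta^{4-j}Q_j$, for $j=1,2,3$. After shrinking $Y$, the submersion property gives
\[
\operatorname{vol}\mathcal E(y_0)\ge c(\eta)\,\delta^{9+12+10}\qquad(y_0\in Y).
\]

For $f\in\mathcal E(y_0)$, put $\gamma:=g_f(y_0)-\delta^4Q_0$. Since $Q\ge c(1+\|v\|^4)$,
\begin{equation}\label{model}
g_f(y_0+\delta v)-\gamma=\delta^4Q(v)(1+O(\eta))\qquad\text{for }\delta\|v\|\le\eta.
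\end{equation}
Thus $f_{\min}-\gamma\ge c\delta^4$, and the minimizers of $g_f$ lie within $O(\delta)$ of $y_0$. The sets $\mathcal E(y_0)$ are therefore disjoint for $C\delta$-separated points $y_0\in Y$. Their union has volume at least $c(\eta)\delta^{28}$. It remains to show that $f-\gamma\notin\Sigma_k$.

\emph{No certificate exists.} Suppose $f-\gamma=\|p\|^2$ on $\mS$, with $\deg p\le k$. Every complex $x$ with $x^Tx=1$ has the form $a\cosh s+ib\sinh s$, with $a,b$ real and orthonormal. Along a great circle, $p$ is a bounded trigonometric polynomial of degree at most $k$. So $\|p(x)\|\le Ce^{k\|\operatorname{Im}x\|}$ for such $x$. Hence $P(y):=p(x_f(y_0+y))$ satisfies, on a fixed complex ball,
\[
\|P(y)\|\le Ce^{C_1k\|\operatorname{Im}y\|},\qquad\text{and}\qquad \|P(y)\|\le C(1/k+\|y\|)^2\ \text{ for real } y.
\]
For a real unit vector $v$, apply the maximum principle to $P(sv)e^{iC_1ks}(s+i/k)^{-2}$ on a fixed upper half disc. Together with $P=P^*$, this gives $\|P(sv)\|\le Ck^{-2}$ for complex $|s|\le1/k$.

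By Cauchy's estimates, for real $\|v\|\le1$, the vector $\delta^{-2}P(\delta v)$ differs from its quadratic Taylor polynomial by $O(k\delta)=O(\eta)$. By \eqref{model}, $Q$ is then within $O(\eta)$ of a sum of squares of quadrics on the unit ball. For small $\eta$ this is impossible, since that cone is closed.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let $n\ge4$ and $d\ge4$. Let $f$ be uniformly distributed in the unit ball of $\mR[x]_{=d}$, or let it have a Gaussian distribution with any mean and any positive definite covariance. There are $c,C>0$, depending only on $n$, $d$ and the distribution, such that \eqref{tail} and \eqref{mean} hold for all $k\ge d$.
\end{thm}

\begin{proof}
The error $f_{\min}-f_k$ is semialgebraic and positively homogeneous in $f$. In polar coordinates, the radial integrals of a Gaussian density are bounded above and below. So it suffices to treat the uniform distribution. The lower bounds follow from Proposition \ref{prop:lower}.

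For the upper bounds, let $\rho$ be small. Consider charts
\[
x(u)=\fr{}{}\psi(u)^{-1/d}(x_0+Hu/2),\qquad\psi(u):=(1+u^Tu/4)^{d/2},
\]
where $x_0\in\mS$ and the columns of $H$ form an orthonormal basis of the hyperplane orthogonal to $x_0$. The images of $\{\|u\|<1/2\}$ under finitely many such charts cover $\mS$. In one chart, put
\[
\lambda:=\min_{\|u\|\le1}f(x(u)),\qquad F(u):=f(x_0+Hu/2)-\lambda\psi(u).
\]
Then $F\in\cN_m(A)$ for a constant $A$, and
\[
f(x(u))-f_{\min}=F(u)/\psi(u)+(\lambda-f_{\min}),\qquad\lambda\ge f_{\min}.
\]
The function $\psi$ is bounded away from zero and has a real holomorphic square root. The inverse chart extends holomorphically, by $x\mapsto2H^Tx/(x_0^Tx)$. So local certificates for $F$ give local certificates for $f-f_{\min}$ on the sphere. Proposition \ref{prop:volume}(i) and Lemma \ref{lem:global}(i) thus yield
\begin{equation}\label{worst}
f_{\min}-f_k\le C\rho^4\qquad\text{whenever }\|f\|\le1,\quad k\ge C\rho^{-1}\log(1/\rho).
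\end{equation}

The coefficients of $f(x_0+Hu/2)$ are linear coordinates on $\mR[x]_{=d}$. With the other coefficients fixed, $\lambda$ is a bi-Lipschitz increasing function of the constant one. So we may use $\lambda$ as a coordinate in its place, changing volumes by a bounded factor. Fix $\lambda$ and the coefficients of degree at least five. Since $d\ge4$, we then have $F=G+P+b$ with $G$ fixed and $P\in\mathcal P_m$ free. By Proposition \ref{prop:volume}(ii) and Fubini's theorem, the set
\[
\mathcal G:=\{g:\ \|g\|\le1,\ g-g_{\min}\text{ is }(\rho/C,C)\text{-sos on the sphere}\}
\]
has probability at least $1-C\rho^{28}$.

For each $g\in\mathcal G$ choose a minimizer $a_g$, and put $\Phi(g):=g-\tau(a_g^Tx)^d$ with $\tau=(\rho/C)^{28}$. By Lemma \ref{lem:global}(ii), $\ord(\Phi(g))\le k$ for $k\ge C\rho^{-1}\log(1/\rho)$. Moreover,
\[
\big\langle g-g',(a_g^Tx)^d-(a_{g'}^Tx)^d\big\rangle=g(a_g)-g(a_{g'})+g'(a_{g'})-g'(a_g)\le0.
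\]
Hence $\|\Phi(g)-\Phi(g')\|\ge\|g-g'\|$. So $\mathcal G$ is the image, under a $1$-Lipschitz map, of a subset of $\{f:\|f\|\le1+\tau,\ \ord(f)\le k\}$. Such a map does not increase volume, and $\{\ord\le k\}$ is a cone. Therefore
\[
\mathbb P(\ord(f)\le k)\ge(1+\tau)^{-\dim\mR[x]_{=d}}\,(1-C\rho^{28})\ge1-C\rho^{28}.
\]
Taking $\rho$ to be a large multiple of $(\log k)/k$ gives the upper bound in \eqref{tail}. The error vanishes when $\ord(f)\le k$, so \eqref{worst} gives the upper bound in \eqref{mean}.
\end{proof}

The theorem determines which moments of the order are finite.

\begin{corollary}
Under the assumptions of Theorem \ref{thm:main}, and for $p>0$, the moment $\mathbb E\,\ord(f)^p$ is finite if and only if $p<28$. In particular, the Gram matrix of the first exact relaxation, reduced modulo $\|x\|^2-1$, has finite expected dimension if and only if $n\le28$.
\end{corollary}

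\begin{proof}
The moment is finite exactly when $\sum_kk^{p-1}\,\mathbb P(\ord(f)>k)$ converges, so \eqref{tail} gives the first claim. The polynomials of degree at most $k$ on $\mS$ form a space whose dimension is of order $k^{n-1}$. This gives the second claim.
\end{proof}

We remark that both assumptions on $(n,d)$ are used. The lower bound needs three tangent directions, and both bounds need the quartic Taylor terms to be free. We do not determine the exponents for $n=3$ or for $d=3$, and we do not know whether the logarithms in \eqref{tail} and \eqref{mean} can be removed.

\end{document}
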